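# Exact posterior sampling for bipartite graph models with tilted log-concave Lévy intensities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Caron's model for bipartite graphs, in which the weights of both types of nodes are the jumps of completely random measures with given Lévy intensities. We characterize the joint posterior, given only the graph, as the value of a composition of random monotone maps that becomes constant after finitely many steps. We assume that the two intensities, multiplied by $e^{\tau w}$ and $e^{\tau_\gamma w}$ for some $\tau,\tau_\gamma>0$, are log-concave in $\log w$. On every graph with $N$ edges, the underlying Gibbs sampler then has relaxation time at most $\frac12\sqrt{N/(\tau\tau_\gamma)}+O(1)$, and the constant $\frac12$ is optimal. For generalized gamma processes with fixed parameters and positive tilting, the weights of the observed nodes and the total masses of the unobserved ones can be drawn exactly in $O(N^{3/2}\log^2N)$ expected operations on real numbers. Conversely, if the two sides share an intensity that is not log-concave in $\log w$, and two mild growth conditions hold, the relaxation time is at least $e^{c\sqrt N}$ on some graphs.

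## 1 Introduction

A bipartite network has two types of nodes, which we call *readers* and *books*. In the model of Caron [3], reader $i$ has a weight $\gamma_i$, book $j$ has a weight $w_j$, and they are linked with probability $1-e^{-\gamma_iw_j}$. When both families of weights come from completely random measures (CRMs), both degree distributions can follow power laws. This is the main advantage of the model over the stable Indian buffet process [21].

The main result of [3], Proposition 3 there, gives the posterior of the book measure conditionally on the reader weights and on one latent variable per edge. Neither is observed, so the posterior given the graph is approximated by a Gibbs sampler, without an error bound. James [10] developed a general posterior calculus for models with one random measure. Caron and Fox [4] extended the graph model and characterized the posterior given latent edge counts, again relying on Markov chain Monte Carlo. Naulet, Rousseau and Caron [16] studied the asymptotics of the hyperparameter posterior under the multigraph likelihood. We know of no exact sampler, and no bound on a convergence rate, for the joint posterior of the two measures given a simple graph.

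The closest computational results concern other models. Møller [15] applied coupling from the past [19] to models with gamma full conditionals, and Beskos and Roberts [2] applied it to truncated Gaussian densities. Gibbs [9] bounded Wasserstein distances for monotone samplers. For Gaussian crossed random effects, a cost of order $N^{3/2}$ was identified in [8] and analyzed in [17]. Collapsing can reduce it to linear cost under assumptions on the design [5, 17]. Here the conditionals are neither gamma nor Gaussian, infinitely many nodes are unobserved, and the graph is arbitrary.

In this paper we remove the conditioning on both the reader weights and the latent variables. The results hold for given *tilted log-concave* intensities, a class that contains the generalized gamma processes with positive tilting. Theorem 3 constructs the posterior in finitely many steps and bounds their number for every graph. Theorem 7 gives an exact algorithm in the generalized gamma case. The main new ingredient is the contraction estimate of Proposition 6, in which the reader and book updates are analyzed together.

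Section 3 gives lower bounds. They show that the relaxation bound is asymptotically attained, that log-concavity cannot be dropped, and that the latent variables of [3] can slow the sampler considerably.

## 2 Statistical Model

### 2.1 Completely random measures

We write $G=\sum_jw_j\delta_{\theta_j}\sim\mathrm{CRM}(\lambda,h)$ when the points $(w_j,\theta_j)$ form a Poisson process on $(0,\infty)\times\Theta$ with intensity $\lambda(w)h(\theta)$, where $h$ is a non-atomic probability density. Throughout, $\lambda$ is positive and continuously differentiable, with $\int\lambda=\infty$ and $\int\min(1,w)\lambda(w)dw<\infty$. The total mass $G(\Theta)$ has a density $g$, and $P(G(\Theta)\le\varepsilon)>0$ for all $\varepsilon>0$. Define

$$\eta(w)=-1-\frac{w\lambda'(w)}{\lambda(w)},\qquad \tau=\inf_{0<v<w}\frac{\eta(w)-\eta(v)}{w-v},\qquad M=\int_0^\infty w\lambda(w)dw. \tag{1}$$

We call $\lambda$ **tilted log-concave** if $\tau>0$. In that case $\tau$ is the largest number for which $e^{\tau w}\lambda(w)$ is log-concave in $\log w$.

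The generalized gamma process (GGP) has $\lambda(w)=\alpha w^{-1-\sigma}e^{-\tau w}/\Gamma(1-\sigma)$, with $0\le\sigma<1$. Here $\eta(w)=\sigma+\tau w$, so (1) agrees with the usual meaning of $\tau$.

For any tilted log-concave $\lambda$, put $\sigma=\eta(0+)$. Then $0\le\sigma<1$, because $\sigma<0$ would make $\lambda$ integrable and $\sigma\ge1$ would give $\int_0^1w\lambda(w)dw=\infty$. Hence

$$\eta(w)\ge\sigma+\tau w,\qquad w\lambda(w)e^{\tau w}\ \text{is nonincreasing}. \tag{2}$$

In particular $M<\infty$, and $w^2\lambda(w)\to0$ as $w\to0$.

By (2), $G(\Theta)$ is self-decomposable. It has no drift, so $g$ is continuous on $(0,\infty)$ [20, Section 28]. Moreover $g$ is positive, since the Palm formula gives

$$wg(w)=\int_0^wv\lambda(v)g(w-v)dv\ge w\lambda(w)P(G(\Theta)\le w).$$

### 2.2 The model and its conditional distributions

Let $G\sim\mathrm{CRM}(\lambda,h)$ and $\Gamma\sim\mathrm{CRM}(\lambda_\gamma,h_\gamma)$ be independent. Quantities attached to the readers carry the index $\gamma$, as in $\tau_\gamma,\sigma_\gamma,M_\gamma,g_\gamma$. Given the two measures, the edge indicators $z_{ij}\sim\mathrm{Ber}(1-e^{-\gamma_iw_j})$ are independent.

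We observe the finite graph $Z$ formed by the nodes of positive degree. It has $n$ readers with degrees $d_i$, $K$ books with degrees $m_j$, and $N\ge1$ edges. Write

$$G=G^*+\sum_{j=1}^Kw_j\delta_{\theta_j},\qquad \Gamma=\Gamma^*+\sum_{i=1}^n\gamma_i\delta_{\tilde\theta_i}.$$

Let $w_0$ and $\gamma_0$ be the total masses of $G^*$ and $\Gamma^*$, and set $z_{i0}=z_{0j}=0$. We write $\mathbf w=(w_0,\dots,w_K)$ and $\boldsymbol\gamma=(\gamma_0,\dots,\gamma_n)$. The sum of the coordinates is denoted by $|\cdot|$, and vectors are ordered coordinatewise. The next formula is a standard computation of the type used in [3, 4].

**Proposition 1** *The posterior density of $(\boldsymbol\gamma,\mathbf w)$ given $Z$ is*

$$\pi(\boldsymbol\gamma,\mathbf w)\propto g_\gamma(\gamma_0)g(w_0)\prod_{i=1}^n\lambda_\gamma(\gamma_i)\prod_{j=1}^K\lambda(w_j)\prod_{i=0}^n\prod_{j=0}^K(1-e^{-\gamma_iw_j})^{z_{ij}}e^{-(1-z_{ij})\gamma_iw_j}. \tag{3}$$

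*Given $Z$ and $(\boldsymbol\gamma,\mathbf w)$, the measures $G^*$ and $\Gamma^*$ are independent and follow their priors conditioned on the total masses $w_0$ and $\gamma_0$.*

**Proof.** Fix $n$ atoms of $\Gamma$ and $K$ atoms of $G$. The double product in (3) is the conditional probability that the edge set is exactly the pattern $(z_{ij})$ on these atoms. Sum over ordered tuples of distinct atoms and apply the multivariate Palm formula to each Poisson process. The chosen weights are then integrated against their intensities, and the remaining atoms keep their prior laws. The remaining atoms enter the likelihood only through $w_0$ and $\gamma_0$. ∎

Define

$$H_{ij}(t)=\begin{cases}t&\text{if }z_{ij}=0,\\ -\log\int_0^1e^{-tu}du&\text{if }z_{ij}=1,\end{cases}\qquad b_{ij}(t)=tH_{ij}'(t).$$

Each $H_{ij}$ is concave, with $0<H'_{ij}\le1$. On an edge, $b_{ij}(t)=1-t/(e^t-1)$. Since $b'_{ij}=H_{ij}'+tH_{ij}''\le1$,

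$$b_{ij}\text{ is increasing and 1-Lipschitz, and } b_{ij}(t)/t\text{ is nonincreasing}. \tag{4}$$

Given $\boldsymbol\gamma$, the coordinates of $\mathbf w$ are independent, with densities proportional to

$$f_0(w|\boldsymbol\gamma)=g(w)e^{-|\boldsymbol\gamma|w},\qquad f_j(w|\boldsymbol\gamma)=\lambda(w)w^{m_j}\exp\Big(-\sum_{i=0}^nH_{ij}(\gamma_iw)\Big)\quad(j\ge1). \tag{5}$$

Symmetric formulas hold for the readers.

The *two-block Gibbs sampler* draws $\boldsymbol\gamma$ given $\mathbf w$, and then $\mathbf w$ given $\boldsymbol\gamma$. We call this one sweep. Its $\mathbf w$-component is a reversible chain with nonnegative spectrum. Its relaxation time, the inverse of the spectral gap, is [13]

$$t_{\rm rel}=\sup_\chi\frac{\mathrm{Var}_\pi\,\chi(\mathbf w)}{\mathbb E_\pi\mathrm{Var}(\chi(\mathbf w)|\boldsymbol\gamma)}. \tag{6}$$

*For the rest of Section 2, both intensities are tilted log-concave.* The functions (5) are then integrable for every $\boldsymbol\gamma\in[0,\infty)^{n+1}$.

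Let $W$ have density $p\propto f_j(\cdot|\boldsymbol\gamma)$ and mean $\mu_j$, and put $B_j(w)=\sum_ib_{ij}(\gamma_iw)$. For $j\ge1$,

$$(wp(w))'=\big(m_j-\eta(w)-B_j(w)\big)p(w), \tag{7}$$

and $wp(w)$ vanishes at $0$ and at $\infty$. Integrating and using (2) gives

$$\mathbb E[\eta(W)+B_j(W)]=m_j,\qquad \tau\mu_j+\mathbb EB_j(W)\le m_j-\sigma. \tag{8}$$

Also $\mu_0\le M$. Therefore, for all values of the conditioning variables,

$$\mathbb E\big[|\mathbf w|\,\big|\,\boldsymbol\gamma\big]\le S:=M+\frac{N-K\sigma}{\tau},\qquad \mathbb E\big[|\boldsymbol\gamma|\,\big|\,\mathbf w\big]\le S_\gamma:=M_\gamma+\frac{N-n\sigma_\gamma}{\tau_\gamma}. \tag{9}$$

### 2.3 Characterization of the posterior

We realize all the conditional distributions simultaneously through the Poisson coupling of [1, 12, 14]. Let $\Pi$ be a unit-rate Poisson process on $(0,\infty)^2$. For a positive integrable function $f$, let $\Pi[f]$ be the abscissa of the point $(x,t)\in\Pi$ that minimizes the score $t/f(x)$. Ties are resolved in favor of the largest $x$. With independent copies $\Pi_j$, set

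$$F(\boldsymbol\gamma)=\big(\Pi_j[f_j(\cdot|\boldsymbol\gamma)]\big)_{0\le j\le K}.$$

Almost surely the minima exist for all $\boldsymbol\gamma$ at once, because $f_j(\cdot|\boldsymbol\gamma)\le f_j(\cdot|0)$ and the latter is integrable. Define $F_\gamma(\mathbf w)$ symmetrically and independently, and let $\Phi=F\circ F_\gamma$.

**Lemma 2** *The vector $F(\boldsymbol\gamma)$ has the conditional law (5), and the map $F$ is almost surely nonincreasing. For $\boldsymbol\gamma\le\tilde{\boldsymbol\gamma}$,*

$$P\big(F(\boldsymbol\gamma)\ne F(\tilde{\boldsymbol\gamma})\big)\le S\,(|\tilde{\boldsymbol\gamma}|-|\boldsymbol\gamma|).$$

**Proof.** The points $(x,t/f(x))$ form a Poisson process with intensity $f(x)\,dx\,dt$. Hence $\Pi[f]$ has density proportional to $f$, and the minimal score is exponential with rate $\int f$.

Let $f=f_j(\cdot|\boldsymbol\gamma)$ and $\tilde f=f_j(\cdot|\tilde{\boldsymbol\gamma})$. By (4),

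$$\log\frac{f(w)}{\tilde f(w)}=\sum_i\int_{\gamma_i}^{\tilde\gamma_i}b_{ij}(rw)\frac{dr}r$$

is nondecreasing in $w$ and lies between $0$ and $w(|\tilde{\boldsymbol\gamma}|-|\boldsymbol\gamma|)$. Let $(x,t)$ and $(\tilde x,\tilde t)$ be the points selected for $f$ and $\tilde f$. If $x<\tilde x$, then $\tilde t/\tilde f(\tilde x)\le t/\tilde f(x)$ implies $\tilde t/f(\tilde x)\le t/f(x)$, which contradicts the choice of $x$. Thus $F$ is nonincreasing.

Since $\tilde f\le f$, a point $(x,t)$ is selected for both functions if no other point lies in $\{(y,s):s\le tf(y)/\tilde f(x)\}$. At most one point has this property. By the Palm formula, the probability that one does is

$$\iint\exp\Big(-\frac{t\int f}{\tilde f(x)}\Big)dt\,dx=\frac{\int\tilde f}{\int f}\ge1-\mu_j(|\tilde{\boldsymbol\gamma}|-|\boldsymbol\gamma|).$$

A union bound over $j$ and (9) complete the proof. ∎

**Theorem 3** *Let $\lambda$ and $\lambda_\gamma$ be tilted log-concave, and let $Z$ be any observed graph. Put*

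$$R=1+\frac{M_\gamma}{\tau}+\frac12\sqrt{\frac{N-n\sigma_\gamma}{\tau\tau_\gamma}},\qquad C_0=\frac{SS_\gamma^2}{\tau}.$$

*Let $\Phi_1,\Phi_2,\dots$ be independent copies of $\Phi$. Let $T$ be the first $t$ for which $\Phi_1\circ\dots\circ\Phi_t$ is constant on $[0,\infty)^{K+1}$.*

*(a) For $t\ge2$, $P(T>t)\le C_0(1-1/R)^{t-2}$.*

*(b) Let $\mathbf w$ be the constant value, and let $\boldsymbol\gamma=F_\gamma(\mathbf w)$ for a further independent copy of $F_\gamma$. Then $(\boldsymbol\gamma,\mathbf w)$ has law $\pi$. Adding $G^*$ and $\Gamma^*$ as in Proposition 1 gives the law of $(G,\Gamma)$ given $Z$.*

*(c) From any initial state, the law of the two-block Gibbs chain $\mathbf w$ after $t\ge2$ sweeps is within total variation distance $C_0(1-1/R)^{t-2}$ of its posterior. Moreover, $t_{\rm rel}\le R$.*

The proof is given in Section 2.4. For fixed intensities, (a) gives $\mathbb ET=O(\sqrt N\log N)$ uniformly over graphs. The theorem also yields the predictive law of [3, Corollary 4] without the conditioning used there.

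**Corollary 4** *Take $(\boldsymbol\gamma,\mathbf w)$ from Theorem 3(b). The predictive law, given $Z$, of the choices of an additional reader with known weight $r$ is obtained as follows. The reader picks each book $j\in\{1,\dots,K\}$ independently with probability $1-e^{-rw_j}$, and an independent Poisson number of new books with mean $\int(1-e^{-rw})e^{-|\boldsymbol\gamma|w}\lambda(w)dw$.*

**Proof.** Given $Z$ and $\boldsymbol\gamma$, Proposition 1 shows that $G^*$ is independent of $w_1,\dots,w_K$ and follows its prior tilted by $e^{-|\boldsymbol\gamma|G^*(\Theta)}$. It is therefore a CRM with intensity $e^{-|\boldsymbol\gamma|w}\lambda(w)$. The claim follows by thinning. ∎

### 2.4 Contraction of the Gibbs sampler

For the analysis we use a second coupling, by quantiles, and differentiate the resulting random map, as is usual for iterated random functions [7].

Fix $j\in\{0,\dots,K\}$, $u\in(0,1)$ and a vector $\boldsymbol\gamma$ with positive coordinates. Let $w$ be the $u$-quantile of the density $p\propto f_j(\cdot|\boldsymbol\gamma)$. This density is positive and continuous, and $|\partial_{\gamma_i}f_j(v|\boldsymbol\gamma)|\le vf_j(v|0)$, which is integrable. Hence $w$ is continuously differentiable in $\boldsymbol\gamma$, and it is continuous up to $\boldsymbol\gamma=0$. Define

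$$P_{ji}=-\frac{\partial\log w}{\partial\log\gamma_i},\qquad k_j=1-\sum_{i=0}^nP_{ji}.$$

**Lemma 5** *For all $i,j\ge0$,*

$$0<k_j\le1,\qquad 0\le P_{ji}\le\frac{\gamma_ik_j}{\tau}. \tag{10}$$

*For $j\ge1$,*

$$k_j\ge\frac{\tau\mu_j}{m_j-\sigma}. \tag{11}$$

**Proof.** For $W\sim p$, set

$$\mathcal L[\chi]=\frac{\mathrm{Cov}(\chi(W),\mathbf 1_{W>w})}{wp(w)},\qquad s=\mathcal L[\mathrm{id}]>0.$$

The product $ws$ is the Stein kernel of $p$ at $w$. The functional $\mathcal L$ is linear, and it is nonnegative on nondecreasing functions. Differentiating the equation $P(W\le w)=u$ gives $P_{ji}=\mathcal L[b_{ij}(\gamma_i\,\cdot)]$. By (4), $0\le P_{ji}\le\gamma_is$. To prove (10), it is therefore enough to show that $k_j\ge\tau s$.

*Observed books.* Let $j\ge1$. Integrating (7) over $(w,\infty)$ and using (8) yields

$$\mathcal L[\eta+B_j]=1. \tag{12}$$

Thus $k_j=\mathcal L[\eta]\ge\tau s$, because $\eta(v)-\tau v$ is nondecreasing.

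Next, let $c=\mathbb EB_j(W)/\mu_j$ and $\chi(v)=cv-B_j(v)$. Then $\mathbb E\chi(W)=0$, and $\chi(v)/v$ is nondecreasing by (4). So $\chi$ can change sign only from negative to positive, and $\mathcal L[\chi]\ge0$. It follows that

$$1-k_j=\mathcal L[B_j]\le cs\le ck_j/\tau .$$

Hence $k_j\ge\tau\mu_j/(\tau\mu_j+\mathbb EB_j(W))$, and (8) gives (11).

*The unobserved mass.* Let $j=0$. Then $W$ is the total mass of a CRM with intensity $\lambda(v)e^{-|\boldsymbol\gamma|v}$. With $\ell(v)=v\lambda(v)e^{-|\boldsymbol\gamma|v}$, the Palm formula reads $\mathbb E[W\chi(W)]=\int\ell(v)\,\mathbb E\chi(W+v)\,dv$. For almost every $w$, it gives

$$wp(w)=\int_0^wp(w-r)\ell(r)dr,\qquad \mathrm{Cov}(W,\mathbf 1_{W>w})=\int_0^wp(w-r)\int_r^\infty\ell(v)dv\,dr .$$

By (2), $\int_r^\infty\ell\le\ell(r)/(\tau+|\boldsymbol\gamma|)$. So $s\le1/(\tau+|\boldsymbol\gamma|)$ almost everywhere, and then everywhere by continuity. Therefore $k_0=1-|\boldsymbol\gamma|s\ge\tau s$. ∎

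Let $\Psi$ be one sweep in which each coordinate is updated by its quantile function, using independent uniform variables. For positive vectors, put $\delta(\mathbf w,\tilde{\mathbf w})=\max_j|\log(w_j/\tilde w_j)|$. By (10), neither half of the sweep increases $\delta$.

**Proposition 6** *For all positive $\mathbf w$ and $\tilde{\mathbf w}$,*

$$\mathbb E\,\delta\big(\Psi(\mathbf w),\Psi(\tilde{\mathbf w})\big)\le(1-1/R)\,\delta(\mathbf w,\tilde{\mathbf w}).$$

**Proof.** Fix the input $\mathbf w$. Let $\boldsymbol\gamma$ be the output of the reader update, and let $k_i^\gamma$ be the quantities of Lemma 5 for that update. In logarithmic coordinates, the Jacobian of $\Psi$ has nonnegative entries. Its $j$th row sums to

$$\sum_{i=0}^nP_{ji}(1-k_i^\gamma)=1-\kappa_j,\qquad\text{where }\kappa_j=k_j+\sum_{i=0}^nP_{ji}k_i^\gamma .$$

Put $D=\sum_{i=1}^n\gamma_i/k_i^\gamma$. The Cauchy–Schwarz inequality and (10) give

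$$\Big(\sum_{i=1}^nP_{ji}\Big)^2\le\Big(\sum_{i=1}^nP_{ji}k^\gamma_i\Big)\Big(\sum_{i=1}^n\frac{P_{ji}}{k^\gamma_i}\Big)\le(\kappa_j-k_j)\frac{k_jD}{\tau}\le\frac{\kappa_j^2D}{4\tau}.$$

Consequently,

$$1=k_j+P_{j0}+\sum_{i=1}^nP_{ji}\le\kappa_j\Lambda,\qquad\text{where }\Lambda=1+\frac{\gamma_0}\tau+\frac12\sqrt{\frac D\tau}.$$

The variable $\Lambda$ does not depend on $j$, so the $\ell^\infty$ operator norm of the Jacobian is at most $1-1/\Lambda$.

Applied to the readers, (11) says that $k_i^\gamma\ge\tau_\gamma\mathbb E[\gamma_i]/(d_i-\sigma_\gamma)$. Hence $\mathbb ED\le(N-n\sigma_\gamma)/\tau_\gamma$. Since also $\mathbb E\gamma_0\le M_\gamma$, Jensen's inequality gives $\mathbb E\Lambda\le R$ and $\mathbb E[1/\Lambda]\ge1/R$. This holds for every input. Integrating along the segment from $\log\mathbf w$ to $\log\tilde{\mathbf w}$ proves the claim. ∎

**Proof of Theorem 3.** (a) Reversing the order of composition does not change its law, so we may consider $\Phi_t\circ\dots\circ\Phi_1$. Write $\Phi_t=F^{(t)}\circ F_\gamma^{(t)}$ and define

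$$\mathbf w_1^-=\Phi_1(0),\qquad \mathbf w_1^+=F^{(1)}(0),\qquad \boldsymbol\gamma_t^\pm=F_\gamma^{(t)}(\mathbf w_{t-1}^\mp),\qquad \mathbf w_t^\pm=F^{(t)}(\boldsymbol\gamma_t^\mp)\quad(t\ge2). \tag{13}$$

By monotonicity, $\boldsymbol\gamma_t^-\le\boldsymbol\gamma_t^+$, and the range of $\Phi_t\circ\dots\circ\Phi_1$ lies between $\mathbf w_t^-$ and $\mathbf w_t^+$. Lemma 2 gives

$$P(T>t)\le P(\mathbf w_t^+\ne\mathbf w_t^-)\le S\big(\mathbb E|\boldsymbol\gamma_t^+|-\mathbb E|\boldsymbol\gamma_t^-|\big). \tag{14}$$

The right-hand side depends only on the separate laws of the two trajectories. We may therefore evaluate it with all updates in (13) replaced by quantile updates.

Under that coupling, write $\delta_t=\delta(\mathbf w_t^+,\mathbf w_t^-)$. By (10), $|\partial\log w_j/\partial\gamma_i|\le1/\tau$. Integrating from $0$ to the first reader vector and using (9) gives $\mathbb E\delta_1\le S_\gamma/\tau$. Proposition 6 then yields

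$$\mathbb E\delta_{t-1}\le(1-1/R)^{t-2}S_\gamma/\tau .$$

Moreover $\boldsymbol\gamma_t^-\ge e^{-\delta_{t-1}}\boldsymbol\gamma_t^+$, so $|\boldsymbol\gamma_t^+|-|\boldsymbol\gamma_t^-|\le\delta_{t-1}|\boldsymbol\gamma_t^+|$. By (9), the expectation of this is at most $S_\gamma\mathbb E\delta_{t-1}$. Thus the right-hand side of (14) is at most $C_0(1-1/R)^{t-2}$.

(b) Let $\mathbf w'$ follow its posterior, independently of the maps. Then $\Phi_1\circ\dots\circ\Phi_t(\mathbf w')$ follows the posterior for every $t$, and it equals $\mathbf w$ for $t\ge T$. Since $T<\infty$ almost surely, $\mathbf w$ follows the posterior. This is the argument of [19]. Lemma 2 and Proposition 1 give the remaining assertions.

(c) Running the same maps from the given state and from $\mathbf w'$ proves the total variation bound. Let $Q$ be the transition operator. For bounded centered $\chi$, we obtain $\langle\chi,Q^t\chi\rangle=O((1-1/R)^t)$. The spectral measure of $\chi$ is therefore supported in $[0,1-1/R]$. Such functions are dense among centered square-integrable functions, so $t_{\rm rel}\le R$. ∎

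### 2.5 Exact sampling

We count as one operation an arithmetic operation or comparison on real numbers, an evaluation of an elementary function, or a uniform random draw. No quantile function or stable density has to be evaluated.

**Theorem 7** *Let both measures be GGPs with fixed $\sigma,\sigma_\gamma\in[0,1)$ and fixed $\tau,\tau_\gamma>0$, and let $\alpha,\alpha_\gamma=O(\sqrt N)$. For every graph with $N\ge2$ edges, an exact draw from $\pi$ can be produced in $O(N^{3/2}\log^2N)$ expected operations.*

This covers fixed $\alpha,\alpha_\gamma$. It also covers the growth regime $\alpha\asymp\alpha_\gamma\to\infty$ of [4], where $N$ is of order $\alpha\alpha_\gamma$.

**Proof.** *Outer loop.* We use Wilson's read-once protocol [22]. Group the sweeps into independent blocks of length

$$t_0=2+\lceil R\log^+(2C_0)\rceil=O(\sqrt N\log N).$$

In each block, restart the trajectories (13), and call the block successful if they agree at its end. By the bound on (14), the success probability $\beta$ is at least $1/2$. Start a third trajectory from the output of the first successful block. Carry it through the following blocks, and return its value just before the next successful block.

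To check exactness, write $Q^{t_0}=\beta\nu+(1-\beta)Q'$. Here $\nu$ is the output law of a successful block, and $Q'$ is the kernel of an unsuccessful one. The returned value has law $\sum_{k\ge0}\beta(1-\beta)^k\nu Q'^k$, which is the unique invariant law of $Q^{t_0}$. One further reader update supplies $\boldsymbol\gamma$. On average, at most four blocks are used.

It remains to compute $\Pi_j[f_j(\cdot|\boldsymbol\gamma)]$ for up to three values of $\boldsymbol\gamma$ at a time. Readers are treated in the same way.

*Envelopes.* Let $j\ge1$, $a=m_j-\sigma$ and $V(x)=-\log(e^xf_j(e^x|\boldsymbol\gamma))$. With $w=e^x$, we have $V'(x)=\tau w+B_j(w)-a$. By (4), $V$ is convex, and $\tau+B_j(w)/w$ is nonincreasing with values in $[\tau,\tau+|\boldsymbol\gamma|]$. The minimizer $x^*$ therefore satisfies

$$x^*\in I=\Big[\log\frac a{\tau+|\boldsymbol\gamma|},\ \log\frac a\tau\Big],\qquad |V'(x)|\le a|e^{x-x^*}-1|.$$

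Let $\varepsilon=1/(4+4a)$. Then $V<V(x^*)+1$ within distance $2\varepsilon$ of $x^*$. Find $\hat x$ within $\varepsilon$ of $x^*$ by bisection. On each side, find the smallest $r_\pm\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $V(\hat x\pm r_\pm)\ge V(\hat x)+1$. Necessarily $r_\pm\ge2\varepsilon$. By convexity, on the corresponding side of $\hat x$,

$$e^{-V(x)}\le\exp\big(2-V(\hat x)-|x-\hat x|/r_\pm\big).$$

Since $V\le V(\hat x)+1$ on $[\hat x-r_-/2,\hat x+r_+/2]$, the integral of this envelope is at most $2e^3\int e^{-V}$.

At distance more than $\log2$ from $I$, we have $|V'|\ge a/2\ge(1-\sigma)/2$. The construction therefore takes $O(\log(N+|\boldsymbol\gamma|))$ evaluations of $V$ and $V'$. Each costs $O(m_j)$ operations once $|\boldsymbol\gamma|$ is known, because non-neighbors enter only through their total weight.

*Joint selection.* After rescaling and returning to the variable $w$, the three targets $f^{(l)}$ satisfy $f^{(l)}\le q_l$ and $\int f^{(l)}\ge1/(2e^3)$, for explicit probability densities $q_l$. Put $q=(q_1+q_2+q_3)/3$. Let $Y_k$ be i.i.d. from $q$, and let $T_k$ be the arrival times of a unit-rate Poisson process. The points $(Y_k,T_kq(Y_k))$ form a copy of $\Pi$. See [14, 18] for related implementations.

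All three scores of point $k$ are at least $T_k/3$. We can thus stop as soon as $T_k$ exceeds three times each of the current minimal scores. The final minima are exponential with means at most $2e^3$, and three times their maximum is a stopping time. Hence $O(1)$ points are needed on average.

For $j=0$, take $q_l=f^{(l)}$ to be the normalized densities $g(w)e^{\psi(|\boldsymbol\gamma|)-|\boldsymbol\gamma|w}$, where $\psi$ is the explicit Laplace exponent of the GGP. These are gamma or exponentially tilted stable laws, which can be sampled in uniformly bounded expected time [6]. The factor $g$ cancels from the scores.

*Total cost.* Charge the cost of using a state to the update that created it. By (9) and Jensen's inequality, each half-sweep is charged $O(N\log N)$ operations in conditional expectation given the past. The expected number of sweeps is $O(\sqrt N\log N)$. ∎

## 3 Lower bounds

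In this section $\lambda=\lambda_\gamma$ is fixed, and expectations are taken under $\pi$. Positive constants $c,C$ depend only on $\lambda$ and may change from line to line. Put $X=\sum_{j\ge1}w_j$ and $Y=\sum_{i\ge1}\gamma_i$.

For a GGP with $\tau>0$ we use a scaling identity. The operator $\mathcal D=\sum_{j\ge1}w_j\partial_{w_j}-\sum_{i\ge1}\gamma_i\partial_{\gamma_i}$ annihilates every product $\gamma_iw_j$ with $i,j\ge1$. Integration by parts in (3), in logarithmic coordinates, gives for polynomials $\chi$

$$\mathbb E[\mathcal D\chi]=\mathbb E[\Delta\chi],\qquad \Delta=(K-n)\sigma+(\tau+\gamma_0)X-(\tau+w_0)Y. \tag{15}$$

### 3.1 The constant is optimal

**Proposition 8** *Let $\lambda=\lambda_\gamma$ be a GGP intensity with $\tau>0$, and let $Z$ be a perfect matching with $N$ edges. Then $t_{\rm rel}/R\to1$ as $N\to\infty$.*

**Proof.** Match reader $j$ with book $j$. Put $a=1-\sigma$, $A=Na$ and $r_j=\tau+|\boldsymbol\gamma|-\gamma_j$, so that $R\sim\sqrt A/(2\tau)$. The posterior is symmetric in readers and books.

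By comparison of likelihood ratios in (5), the conditional law of $w_j$ lies stochastically between $\mathrm{Gamma}(a,\tau+|\boldsymbol\gamma|)$ and $\mathrm{Gamma}(a,r_j)$. Jensen's inequality gives $\mathbb EX\ge A/(\tau+M+\mathbb EX)$, and hence

$$\mathbb EX\ge\sqrt A-\tau-M. \tag{16}$$

Equation (12) implies $s\le1/r_j$. Integrating $\mathrm{Cov}(W,\mathbf 1_{W>w})\le wp(w)/r_j$ over $w$ shows that $\mathrm{Var}(w_j|\boldsymbol\gamma)\le a/r_j^2$. Given $\mathbf w$, the variable $Y-\gamma_1$ stochastically dominates $\mathrm{Gamma}(A-a,\tau+|\mathbf w|)$. For large $N$, it follows that

$$\mathbb E\,\mathrm{Var}(X|\boldsymbol\gamma)\le A\,\mathbb E(Y-\gamma_1)^{-2}\le\frac{A\,\mathbb E(\tau+w_0+X)^2}{(A-a-1)(A-a-2)}. \tag{17}$$

We now bound $\mathbb EX^2$. All but at most one of the $r_j$ are at least $Y/2$, so

$$Y\,\mathbb E[X|\boldsymbol\gamma]\le\sum_{j\ge1}a(1+\gamma_j/r_j)\le A+2+Y/\tau.$$

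Take $\chi=X$ in (15), and use the conditional independence of $w_0$ and $X$ given $\boldsymbol\gamma$. This gives

$$\tau\mathbb EX^2\le\mathbb EX+\mathbb E[(\tau+w_0)XY]\le(\tau+\mathbb Ew_0)A+C(1+\mathbb EX). \tag{18}$$

The moments of $w_0$ are bounded by its prior moments, so $\mathbb EX^2=O(A)$. The second inequality in (17) then shows that $Y\to\infty$ in probability. Therefore $\mathbb Ew_0=\alpha\,\mathbb E(\tau+|\boldsymbol\gamma|)^{\sigma-1}\to0$. Returning to (16)–(18), we obtain

$$\mathbb EX\sim\sqrt A,\qquad\mathbb EX^2\sim A,\qquad \mathbb E\,\mathrm{Var}(X|\boldsymbol\gamma)\le1+o(1).$$

Finally, (15) with $\chi=1,X,\Delta$ gives

$$\mathbb E\Delta=0,\qquad \mathrm{Cov}(X,\Delta)=\mathbb EX,\qquad \mathbb E\Delta^2=2\tau\mathbb EX+2\mathbb E[\gamma_0X].$$

Here $\mathbb E[\gamma_0X]=\alpha\,\mathbb E[X(\tau+|\mathbf w|)^{\sigma-1}]\le\alpha(\mathbb EX)^\sigma=o(\sqrt A)$. By the Cauchy–Schwarz inequality, $\mathrm{Var}\,X\ge(1-o(1))\sqrt A/(2\tau)$. Taking $\chi=X$ in (6) proves the lower bound, and Theorem 3 gives the upper bound. ∎

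### 3.2 Slow mixing without log-concavity

**Theorem 9** *Let $\lambda=\lambda_\gamma$ satisfy $M<\infty$ and $\sup_ww^2\lambda(w)<\infty$. Suppose that $\lambda$ is not log-concave in $\log w$, that is, $\tau<0$ in (1). Then there are graphs with $N\to\infty$ edges on which $t_{\rm rel}\ge e^{c\sqrt N}$.*

**Proof.** *The graphs.* The function $\zeta(x)=e^{2x}\lambda(e^x)$ is continuous, bounded, integrable and not log-concave. So there are $\xi$ and $s$ with

$$\zeta(\xi+s)\zeta(\xi-s)>\zeta(\xi)^2. \tag{19}$$

By continuity, we may assume that $p=1-\exp(-e^{2\xi})$ is rational. Take $K=n$ large with $pn$ an integer, and let $z_{ij}=1$ when $(i+j\bmod n)<pn$. This graph is symmetric and $pn$-regular, with $N=pn^2$.

For $1\le i,j\le n$, put

$$x_i=\log\gamma_i,\qquad y_j=\log w_j,\qquad u_{ij}=x_i+y_j-2\xi.$$

Set $\omega(u)=\min(u^2,|u|)$ and $\Omega=\sum_{i,j}\omega(u_{ij})$.

The log-likelihood of the pair $(i,j)$ has negative second derivative in $u_{ij}$. Its slope at $0$ is $e^{2\xi}(1-p)/p$ on an edge and $-e^{2\xi}$ otherwise. These slopes sum to zero in every row and column, so the linear terms cancel. The posterior density of $(x,y)$ is thus proportional to

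$$q(x,y)=\Xi(X,Y)\prod_i\zeta(x_i)\prod_j\zeta(y_j)\exp\Big(-\sum_{i,j}\big[\rho_{ij}(u_{ij})+u_{ij}/n\big]\Big).$$

The remainders satisfy $\rho_{ij}\ge c\omega$, and $\rho_{ij}(u)\le Cu^2$ for $|u|\le1$. The factor $\Xi(X,Y)\le1$ is the prior expectation of $e^{-\gamma_0X-w_0Y-\gamma_0w_0}$ over $(\gamma_0,w_0)$. Restricting this expectation to $\gamma_0,w_0\le\varepsilon$, for arbitrary $\varepsilon>0$, shows that $\Xi\ge e^{-o(n)}$ uniformly on $X,Y\le Cn$.

*Concentration.* Integration over the box $|x_i-\xi|,|y_j-\xi|\le n^{-1/2}$ gives $\int q\ge e^{-Cn}n^{-n}$. Since $|u|\le1+\omega(u)$, there is a $c_1>0$ such that, for large $n$,

$$q\le e^{n-2c_1\Omega}\prod_i\zeta(x_i)\prod_j\zeta(y_j).$$

A uniform spanning tree $\mathcal T$ of the complete bipartite graph contains each pair with probability at most $2/n$. By Jensen's inequality,

$$e^{-c_1\Omega}\le\mathbb E_{\mathcal T}\exp\Big(-\frac{c_1n}2\sum_{(i,j)\in\mathcal T}\omega(u_{ij})\Big).$$

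For each tree, bound all factors $\zeta$ except that of a root by $\sup\zeta$, and integrate out the leaves one at a time. This gives

$$\int e^{-c_1\Omega}\prod_i\zeta(x_i)\prod_j\zeta(y_j)\le M(C/\sqrt n)^{2n-1}\le e^{Cn}n^{-n}.$$

Hence $\pi(\Omega>Ln)\le e^{-n}$ for a large enough constant $L\ge1$.

Suppose that $\Omega\le Ln$. Some column $j$ then has $\sum_i\omega(u_{ij})\le L$, which implies $\sum_iu_{ij}^2\le L^2$. The same is true of some row. Writing $\bar x,\bar y$ for the averages and using $|u|\le\omega(u)+\sqrt{\omega(u)}$, we get

$$\sum_i(x_i-\bar x)^2\le L^2,\qquad\sum_j(y_j-\bar y)^2\le L^2,\qquad|\bar x+\bar y-2\xi|\le Cn^{-1/2}. \tag{20}$$

*The bottleneck.* Let $\mathcal B=\{\Omega\le Ln,\ |\bar x-\bar y|\le n^{-1/4}\}$. On $\mathcal B$, (20) shows that all coordinates lie in a fixed compact interval and that $\sum_i|x_i-\xi|+\sum_j|y_j-\xi|=o(n)$.

The translation $x_i\mapsto x_i+s$, $y_j\mapsto y_j-s$ preserves volume and every $u_{ij}$. By (19), the local Lipschitz continuity of $\log\zeta$ and the bounds on $\Xi$, it multiplies $q$ by at least $e^{cn}$ on $\mathcal B$. Therefore $\pi(\mathcal B)\le e^{-cn}$.

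Outside $\mathcal B\cup\{\Omega>Ln\}$, (20) forces $\bar x-\xi$ and $\bar y-\xi$ to have opposite signs. So $\chi=\mathbf 1_{\bar y>\xi}$ equals $1-\mathbf 1_{\bar x>\xi}$, a function of $\boldsymbol\gamma$, with probability at least $1-2e^{-cn}$. This gives $\mathbb E\,\mathrm{Var}(\chi|\boldsymbol\gamma)\le2e^{-cn}$ and, by symmetry, $\mathbb E\chi\to1/2$. The result follows from (6). ∎

### 3.3 The effect of the latent variables

For fixed tilted log-concave intensities, Theorem 3 bounds the stationary lag-one autocorrelation of every square-integrable function of $\mathbf w$ by $1-c/\sqrt N$. The sampler of [3] also updates a latent variable on each edge, and it does not satisfy such a bound.

**Proposition 10** *Let $\lambda=\lambda_\gamma$ be a GGP intensity with $\sigma,\tau>0$. There are graphs with $N\to\infty$ edges on which the sampler of [3], with fixed hyperparameters, has stationary lag-one autocorrelation at least $1-C(\log N)^3/N$ for $\log w_1$.*

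**Proof.** Let each of $n$ readers read book 1 and $k=\lceil\log n\rceil$ books that nobody else reads. Then $N=n(k+1)$.

Given $\boldsymbol\gamma$ and the latent variables, the values of $w_1$ before and after its update are i.i.d. gamma variables with shape $n-\sigma$. Their logarithms have conditional variance $O(1/n)$. The autocorrelation is therefore at least $1-C/(n\,\mathrm{Var}\log w_1)$, and it suffices to prove that $\mathrm{Var}\log w_1\ge c/\log^2n$.

Taking $\chi=1$ in (15) gives $(\tau+M)\mathbb EY\ge(K-n)\sigma\ge cN$. Also, $Y$ is stochastically dominated by $\mathrm{Gamma}(N,\tau)$. By the Paley–Zygmund inequality, $P(Y\ge cN)\ge c$.

Let $X'=|\mathbf w|-w_1$. Then

$$\mathbb E[X'|\boldsymbol\gamma]\le M+\sum_{i\ge1}\frac k{\tau+Y-\gamma_i}\le M+\frac{2N}Y+\frac k\tau,$$

so $P(X'\le Ck)\ge c$. Given $\mathbf w$, each $\gamma_i$ with $i\ge1$ dominates $\mathrm{Gamma}(k-\sigma,\tau+X')$ in likelihood ratio. For small fixed $\varepsilon$,

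$$P\big(\mathrm{Gamma}(k-\sigma,1)\le\varepsilon k\big)\le(C\varepsilon)^{k-\sigma}=o(1/n).$$

Together with $\mathbb E\gamma_0\le M$, this shows that the event $\{\min_{i\ge1}\gamma_i\ge c_2,\ \gamma_0\le C\}$ has probability at least $c$, for some constant $c_2>0$.

On this event, put $L=\log(2n)/c_2$. The conditional density of $w_1$ is proportional to

$$w^{-1-\sigma}e^{-(\tau+\gamma_0)w}\prod_{i\ge1}(1-e^{-\gamma_iw}).$$

The product is increasing and lies in $[1/2,1]$ for $w\ge L$. Hence $P(w_1>2L|\boldsymbol\gamma)\le2e^{-\tau L}$. The log-density of $\log w_1$ has slope at least $-CL$ where $w_1\le4L$, so this density is at most $CL$ where $w_1\le2L$. It follows that $\mathrm{Var}(\log w_1|\boldsymbol\gamma)\ge c/L^2$ on the event, which proves the claim. ∎

## 4 Discussion

**A threshold.** Suppose that both sides have the same intensity, satisfying the two growth conditions of Theorem 9. If $\tau>0$ in (1), the worst-case relaxation time of the two-block sampler is $O(\sqrt N)$. If $\tau<0$, it is at least $e^{c\sqrt N}$ along a sequence of graphs. The boundary case $\tau=0$, which includes the stable process, is not settled here.

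**Connection to the Indian buffet process.** By [3, Eq. (16)], the stable beta process with discount $\sigma\in[0,1)$ and concentration $c>-\sigma$ corresponds to

$$\lambda(w)\propto(1-e^{-w})^{-1-\sigma}e^{-(c+\sigma)w}.$$

Here $\eta(w)=-1+(1+\sigma)w/(e^w-1)+(c+\sigma)w$. The derivative of $w/(e^w-1)$ has infimum $-1/2$, so $\tau=c-(1-\sigma)/2$. With this prior on both sides, the transition therefore occurs at $c=(1-\sigma)/2$.

**Gamma priors on the readers.** The paper [3] also considers $n$ given readers with independent $\mathrm{Gamma}(a_\gamma,b_\gamma)$ weights. The coordinate $\gamma_0$ is then absent, and (7) and (8) hold with $\eta_\gamma(v)=-a_\gamma+b_\gamma v$. The proof of Theorem 3 applies with $\sigma_\gamma=-a_\gamma$, $\tau_\gamma=b_\gamma$ and $M_\gamma=0$. For tilted log-concave $\lambda$, it gives

$$R=1+\tfrac12\sqrt{(N+na_\gamma)/(\tau b_\gamma)}.$$

**Open questions.** Our results take the Lévy intensities as given and do not cover priors on their hyperparameters. The lower bounds concern Gibbs samplers. They leave open whether another algorithm can sample (3) in nearly linear time on every graph.
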